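# FINITE FORMULAE FOR THE OPTIMAL POSITIVE DEFINITE SPARSE HESSIAN UPDATE

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fletcher's sparse analogue of the BFGS update is defined by a variational problem whose solution, when there is one, is characterised by a nonlinear system. It is determined here for which data the solution exists, and for which irreducible sparsity patterns it has a closed form. For two overlapping dense blocks, a formula with one square root gives the update whenever the step has positive curvature and is nonzero on the overlap. For every other irreducible pattern except the dense one, no formula in radicals holds on any open set of data. If exact computation may use arithmetic, radicals and roots of polynomials, then such a pattern requires a polynomial of degree at least $\max(5,2^{(n/\nu-1)/2})$, where $n$ is the dimension and $\nu$ is the average number of nonzeros in a row. For tridiagonal matrices with $n\ge4$, the least degree that suffices is exactly the Fibonacci number $F_{2n-3}$.

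**Key words.** sparse matrix update, positive definite matrix, BFGS formula, algebraic degree, Galois group

**AMS subject classifications.** 65K, 90C, 12F

## 1. Background and introduction.

A quasi-Newton method for minimizing a smooth function on $\mathbb R^n$ maintains a positive definite approximation $B^{(k)}$ to the Hessian. The approximation is revised using the latest step $\delta$ and the corresponding change $\gamma$ in the gradient. Only one revision is studied in this paper, so $B^{(k)}$ is written as $A$ and $B^{(k+1)}$ as $B$. For dense matrices the usual choice is the BFGS formula

$$B=A-\frac{A\delta\delta^TA}{\delta^TA\delta}+\frac{\gamma\gamma^T}{\delta^T\gamma}. \tag{1.1}$$

This formula destroys any known zeros of the Hessian. Let the sparsity pattern be described by a graph $\mathcal P$ on $\{1,\dots,n\}$, and call a symmetric matrix *sparse* if its off-diagonal nonzeros are confined to the edges of $\mathcal P$. The operator $\mathcal G$ sets to zero the off-diagonal elements outside the pattern. The vector $\delta_{[i]}$ consists of the components of $\delta$ at $i$ and at its neighbours, and $\mathbf e_i$ is the $i$th unit vector.

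Fletcher [6] defines a sparse update by means of the measure function $\psi(X)=\operatorname{trace}X-\ln\det X$ of Byrd and Nocedal [4]. The update is the solution of

$$\underset{B>0}{\text{minimize}}\quad\psi(A^{-1}B)\qquad\text{subject to}\quad B\ \text{sparse},\quad B\delta=\gamma. \tag{1.2}$$

His Theorem 2.1 states that a solution, if it exists, is characterised by

$$\mathcal G(B^{-1})=\mathcal G(A^{-1}+\lambda\delta^T+\delta\lambda^T)\quad\text{for some }\lambda\in\mathbb R^n. \tag{1.3}$$

For a complete graph this gives (1.1). For other graphs the theorem is both conditional and implicit. Toint [16] shows that (1.2) is feasible if $\mathcal P$ is connected, $\delta^T\gamma>0$ and no $\delta_i$ is zero, while Sorensen [14] shows that a zero component can cause infeasibility. Fletcher finds $\lambda$ by an inner Newton iteration, and suggests without proof that no finite calculation is available.

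Related work explains much of the structure of (1.2). By the theorem of Grone et al. [7], $\mathcal G(B^{-1})$ determines a sparse positive definite $B$ for any pattern. Bakonyi and Woerdeman [1] treat maximum entropy problems on general affine sections of the positive definite cone. Yamashita [19] obtains an explicit update for chordal patterns by completing part of a dense update, at the price of the equation $B\delta=\gamma$, and Kanamori and Ohara [10] extend this idea to Bregman divergences. Algebraic degrees have been studied for positive definite completion by Sturmfels and Uhler [15], for generic semidefinite programs by Nie, Ranestad and Sturmfels [12], and for their central curves by Hoşten, Shankar and Torres [9]. These results do not decide whether (1.2) has a closed form. Its constraints are far from generic, and for a tridiagonal pattern the completion problem by itself has a rational solution.

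This paper answers that question for every connected pattern. (The problem decouples over the components of a disconnected pattern.) First, §2 replaces the existence hypothesis in Fletcher's theorem by a necessary and sufficient condition, using a short extension of Toint's construction. In §3 the update is found explicitly for two overlapping dense blocks of any size, provided that $\delta^T\gamma>0$ and $\delta$ is nonzero on the overlap. Thus a finite calculation is sometimes possible.

The remaining sections show that there are no further formulae in radicals, and measure how far the other patterns are from having one. The model of computation is set out in §4. Trees are treated in §5, and the exact answer for tridiagonal matrices is derived in §6. The main result, Theorem 7.1, classifies all connected patterns. It shows in particular that, with a bounded average number of nonzeros per row, exact computation needs a polynomial equation whose degree is exponential in $n$. Limitations and open questions are discussed in §8.

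## 2. Existence of the update.

Let $C_1,\dots,C_t$ be the vertex sets of the connected components of the subgraph of $\mathcal P$ induced by $\{i:\delta_i\ne0\}$.

THEOREM 2.1. *Let $A>0$ and let $\mathcal P$ be any pattern. Problem* (1.2) *has a solution if and only if*

$$\gamma_i=0\ \text{ whenever }\delta_{[i]}=0,\qquad\text{and}\qquad\sum_{i\in C_j}\delta_i\gamma_i>0,\quad j=1,\dots,t. \tag{2.1}$$

*The solution is then unique, and it is the only feasible matrix that satisfies* (1.3).

*Proof.* Let $B$ be feasible. The first condition follows from $\gamma=B\delta$. Different components are not adjacent, so for $C=C_j$ the sum in (2.1) equals $\delta_C^TB_{CC}\delta_C>0$.

Conversely, assume (2.1). On each component $C$ put, as in [16],

$$B_{CC}=\operatorname{diag}(\gamma_i/\delta_i)+\beta\sum(\mathbf e_i/\delta_i-\mathbf e_j/\delta_j)(\mathbf e_i/\delta_i-\mathbf e_j/\delta_j)^T,$$

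where the sum is over the edges in $C$. The sum is positive semidefinite with null space spanned by $\delta_C$, and the diagonal term is positive on that space. Hence $B_{CC}>0$ for large $\beta$, and $B_{CC}\delta_C=\gamma_C$.

For each $i$ with $\delta_i=0$ and $\delta_{[i]}\ne0$, choose a neighbour $j$ with $\delta_j\neq0$ and set $B_{ij}=B_{ji}=\gamma_i/\delta_j$. Set the remaining off-diagonal elements to zero. Then $B\delta=\gamma$ whatever the values of the $B_{ii}$ with $\delta_i=0$, and $B>0$ when these are large.

The objective is strictly convex and has compact level sets in the positive definite cone, so there is a unique minimizer. A feasible $B$ is optimal exactly when $A^{-1}-B^{-1}$ is orthogonal to the kernel of $Z\mapsto Z\delta$ on the sparse matrices. The adjoint of this map is $\lambda\mapsto\frac12\mathcal G(\lambda\delta^T+\delta\lambda^T)$, which gives (1.3). □

From now on $\mathcal P$ is connected and $n\ge2$. Let $\Omega$ be the set of data $(A,\delta,\gamma)$ for which $A$ is sparse and positive definite, every $\delta_{[i]}$ is nonzero, and (1.2) is feasible. The admissible $\delta$ form a connected set, since the excluded subspaces have codimension at least two. For such $\delta$ the map $Z\mapsto Z\delta$ takes the sparse matrices onto $\mathbb R^n$.

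Thus $\Omega$ is the image of a connected open set under the submersion $(A,\delta,Z)\mapsto(A,\delta,Z\delta)$, $Z>0$, and is itself connected and open. By the implicit function theorem the update is real analytic on $\Omega$. Its graph is semialgebraic by Theorem 2.1, so its elements are algebraic functions of the data.

## 3. A formula for two overlapping blocks.

Suppose that the indices are partitioned into nonempty sets $P$, $S$, $Q$ and that the only sparsity condition is $B_{PQ}=0$. This is called a *two-block pattern*, with overlap $S$. Let $\delta_S\ne0$. For $C=S$, $P\cup S$ and $Q\cup S$ define

$$W_C=J_C-\frac{J_C\delta_C\delta_C^TJ_C}{\delta_C^TJ_C\delta_C},\qquad J_C=\big((A^{-1})_{CC}\big)^{-1},$$

and extend $W_C$ by zeros to order $n$. Put $U=W_{P\cup S}-W_S$ and $V=W_{Q\cup S}-W_S$. Writing $U_{\cdot P}$ for the columns of $U$ indexed by $P$, let

$$p=U_{\cdot P}U_{PP}^{-1}\gamma_P,\quad q=V_{\cdot Q}V_{QQ}^{-1}\gamma_Q,\quad a=\gamma_P^TU_{PP}^{-1}\gamma_P,\quad b=\gamma_Q^TV_{QQ}^{-1}\gamma_Q.$$

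THEOREM 3.1. *For a two-block pattern, let $A>0$, $\delta_S\ne0$ and $\sigma=\delta^T\gamma>0$. Then $U_{PP}>0$, $V_{QQ}>0$, and the solution of* (1.2) *is*

$$B=W_S+U+V+\frac{\gamma\gamma^T-pq^T-qp^T+\tau b\,pp^T+\tau a\,qq^T}{\sigma},\qquad\tau=\frac{2}{\sigma+\sqrt{\sigma^2+4ab}}. \tag{3.1}$$

*Proof.* Let $T$ be nonsingular with zero blocks $T_{SP}$, $T_{SQ}$, $T_{PQ}$ and $T_{QP}$. The substitution

$$(A,B,\delta,\gamma)\to(T^TAT,\ T^TBT,\ T^{-1}\delta,\ T^T\gamma) \tag{3.2}$$

preserves the pattern and problem (1.2). It takes $W_C$, $p$, $q$ to $T^TW_CT$, $T^Tp$, $T^Tq$, and leaves $a$, $b$, $\sigma$ unchanged. It is therefore enough to verify (3.1) after such a substitution.

Since $\delta_S\ne0$, we may arrange that $\delta=\mathbf e_s$ for some $s\in S$. Let $S'=S\setminus\{s\}$. Regard $A^{-1}$ as the Gram matrix of the coordinates. Orthonormalize those in $S'$, and then orthonormalize those in $P$, and separately those in $Q$, against them. This preserves $\delta$, and makes the principal submatrices of $A^{-1}$ on $P\cup S'$ and $Q\cup S'$ unit matrices.

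Now $W_C$ is a Schur complement of $J_C$, equal to the unit matrix on $C\setminus\{s\}$. So $U$ and $V$ are the unit matrices on $P$ and $Q$. The vectors $p$ and $q$ may be identified with $\gamma_P$ and $\gamma_Q$, and $a=p^Tp$, $b=q^Tq$, $\sigma=\gamma_s$.

The matrix (3.1) then has $B_{PQ}=0$ and $B\mathbf e_s=\gamma$. The Schur complement of $B_{ss}=\sigma$ is the direct sum of the unit matrix on $S'$ and

$$\begin{bmatrix}I+\tau b\,pp^T/\sigma&-pq^T/\sigma\\-qp^T/\sigma&I+\tau a\,qq^T/\sigma\end{bmatrix}=\begin{bmatrix}I&\tau pq^T\\\tau qp^T&I\end{bmatrix}^{-1}. \tag{3.3}$$

Equality in (3.3) follows by multiplication, using $ab\tau^2+\sigma\tau=1$. Since $ab\tau^2<1$, these matrices are positive definite, and so is $B$. The inverse of the Schur complement is $B^{-1}$ with row and column $s$ deleted. Hence $\mathcal G(B^{-1}-A^{-1})$ vanishes outside row and column $s$, which is (1.3). □

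Equation (3.3) is a rank-one instance of the problem of completing a block diagonal matrix with a partially prescribed inverse, which Barrett et al. [3] reduce to a Riccati equation.

As an illustration, take Sorensen's tridiagonal example $A=I$, $\delta=(-1,\varepsilon,1)^T$, $\gamma=(1,0,2)^T$ with $\varepsilon\neq0$. Then $p=(1,\varepsilon^{-1},0)^T$, $q=(0,-2\varepsilon^{-1},2)^T$, $a=1+\varepsilon^{-2}$ and $b=4a$. As $\varepsilon\to0$, $\tau b\to2$ and $\tau a\to\frac12$, so (3.1) recovers the asymptotic form of $B$ in [6, (8.2)].

## 4. Finite formulae and the Galois group.

The following model combines the radical and root computation trees of Bannister et al. [2]. The resulting measure is closely related to the Galois width of Duff [5].

DEFINITION. *A* finite formula of order $N\geq1$ *is a finite sequence of complex-valued analytic functions on a nonempty connected open subset of $\Omega$ that includes the elements of the update. Each function is a constant, an element of the data, the result of an arithmetic operation on earlier functions, a radical of any index of an earlier function, or a root of a monic polynomial of degree at most $N$ whose coefficients are earlier functions. The least possible order is denoted by $N(\mathcal P)$.*

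A formula in radicals has order one. The length of a formula is unrestricted, and it need only hold on some small open set.

Let $K$ be the field of complex rational functions of the data, and let $L$ be generated over $K$ by the elements of the update. Write $d(\mathcal P)=[L:K]$, and let $\Gamma(\mathcal P)$ be the Galois group of the normal closure of $L/K$. These are unaffected by birational changes of the data or by the addition of unused variables. A *section* of a group is a quotient of a subgroup. The symmetric and alternating groups are written $\operatorname{Sym}(k)$ and $\operatorname{Alt}(k)$. The first lemma is standard Galois theory.

LEMMA 4.1. *$N(\mathcal P)\le d(\mathcal P)$. If $k\ge5$ and $\operatorname{Alt}(k)$ is a section of $\Gamma(\mathcal P)$, then $N(\mathcal P)\ge k$.*

*Proof.* The upper bound follows by adjoining a primitive element of $L/K$. A formula of order $N$ gives a tower of fields over $K$ whose last member contains $L$. Take normal closures over $K$. The Galois group of each step then embeds in a product of cyclic groups and copies of $\operatorname{Sym}(N)$. A simple section of a group is a section of some factor of any subnormal series. Hence $\operatorname{Alt}(k)$ is a section of $\operatorname{Sym}(N)$, and $N\ge k$. □

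The next lemma allows lower bounds to be transferred between patterns.

LEMMA 4.2. (a) *If the data are restricted to an affine subspace through a point of $\Omega$, the Galois group of the restricted update near that point is a section of $\Gamma(\mathcal P)$.*

(b) *If $\mathcal P'$ has at least two vertices and is obtained by contracting edges of a connected induced subgraph of $\mathcal P$, then $\Gamma(\mathcal P')$ is a section of $\Gamma(\mathcal P)$.*

*Proof.* (a) Consider any finite family of algebraic functions that are analytic near a point of a hyperplane. The order of vanishing along the hyperplane is a valuation on the field that they generate over the rational functions. Extend it to the normal closure. The residue extension is Galois, and its group is a quotient of the decomposition group [13, Chap. I, §7]. It contains the restricted functions, so their Galois group is a section of the original one. Repetition gives the result for any affine subspace.

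(b) A connected induced subgraph can be reached by deleting one vertex at a time, always one farthest from the subgraph. This keeps the graph connected. To delete a vertex, restrict the data to $A=A'\oplus1$, $\delta=(\delta',0)$, $\gamma=(\gamma',0)$, near a feasible point where $\delta'$ has no zero component. These data lie in $\Omega$. By (1.3) the update is $B'\oplus1$, where $B'$ is the update for the smaller pattern. So (a) applies.

To contract an edge $\{u,v\}$, define $T$ by $(Tz)_u=z_v+tz_u$ and $(Tz)_i=z_i$ for $i\ne u$. Let $\mathcal P_0$ be the contracted graph, with merged vertex $v$, together with a vertex $u$ joined to $v$ and to the former common neighbours of $u$ and $v$. For $t\ne0$, the map $B\mapsto\tilde B=T^TBT$ takes the sparse matrices onto the following space $\mathcal L_t$. The elements in the pattern $\mathcal P_0$ are free. If $j\notin\{u,v\}$ is adjacent in $\mathcal P$ to $u$ but not to $v$, then $\tilde B_{ju}=t\tilde B_{jv}$. All other elements are zero.

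This description also makes sense at $t=0$, where it gives the pattern $\mathcal P_0$. Pose (1.2) on $\mathcal L_t$, using the free elements as coordinates. By the implicit function theorem, the solution is analytic in $t$ and the data near $t=0$ and any admissible data for $\mathcal P_0$. For $t\ne0$ it is related to the update for $\mathcal P$ by the birational substitution (3.2), so its Galois group is $\Gamma(\mathcal P)$. The argument in (a) shows that $\Gamma(\mathcal P_0)$ is a section of $\Gamma(\mathcal P)$. Deleting $u$ completes the contraction. □

## 5. Patterns that are trees.

Let $\mathcal P$ be a tree with $m=n-1$ edges, rooted at vertex 1. Using (3.2) with $T=\operatorname{diag}\delta$, we may take $\delta=\mathbf 1=(1,\dots,1)^T$. For the edge $e$ joining $i$ to its parent $j$, put $v_e=\mathbf e_i-\mathbf e_j$. The sparse matrices with $B\mathbf 1=\gamma$ are

$$B=\operatorname{diag}\gamma+\sum_ew_ev_ev_e^T. \tag{5.1}$$

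The optimality conditions are $v_e^TB^{-1}v_e=r_e$, where $r_e=v_e^TA^{-1}v_e$.

A tree can be ordered so that no fill-in occurs, and then $A$ is a rational function of $\mathcal G(A^{-1})$ [6, Theorem 3.1]. Hence $r$ and the diagonal of $A^{-1}$ are birational coordinates for $A$. The diagonal does not enter the equations and may be dropped. It is convenient to add a redundant scale $\mu$, which acts like the barrier parameter on a central curve (cf. [9]), and to study

$$\mu\,v_e^TB^{-1}v_e=r_e\qquad\text{for all edges }e. \tag{5.2}$$

For generic complex $(r,\gamma,\mu)$ this system has $d(\mathcal P)$ solutions $w$. The group $\Gamma(\mathcal P)$ acts transitively on them, and consists of the permutations obtained by continuation around loops in the parameters [8]. To construct an element of the group it is enough to follow some nonsingular solutions around a loop, since a small displacement of the loop avoids any given exceptional hypersurface.

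LEMMA 5.1. *Let $m\ge2$. For generic $r,\gamma$ and small $\mu\ne0$, the system* (5.2) *has a set $\Sigma$ of $2^{m-1}$ solutions, indexed by the pairs $\pm q$ with $q_e^2=r_e$, such that every permutation of $\Sigma$ is induced by an element of $\Gamma(\mathcal P)$. As $\mu\to0$, the matrix $B$ indexed by $\pm q$ tends to a matrix having a null vector $p$ with $v_e^Tp=q_e$ for all $e$.*

*Proof.* Let $T_e$ be the set of vertices that $e$ separates from the root, and write $\gamma(J)=\sum_{i\in J}\gamma_i$. Express $z^TBz$ in the coordinates $z_1$ and $v_e^Tz$, and eliminate $z_1$. The Schur complement is $Y=M+\operatorname{diag}w$, where

$$M_{ef}=\gamma(T_e\cap T_f)-\gamma(T_e)\gamma(T_f)/\mathbf 1^T\gamma.$$

Thus (5.2) becomes

$$\mu\operatorname{diag}(Y^{-1})=r. \tag{5.3}$$

The $T_e$ are proper subsets that are nested or disjoint, so every $M_{ef}$ is nonzero for generic $\gamma$. Fix such a $\gamma$, and shift $w$ so that $M$ has zero diagonal. For $\mu\ne0$, (5.3) is equivalent to

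$$\operatorname{diag}(\operatorname{adj}Y)=\kappa r,\qquad\det Y=\kappa\mu,\qquad\kappa\ne0. \tag{5.4}$$

Consider (5.4) at $\mu=0$, with every $r_e\ne0$. Then $Y$ has rank $m-1$ and $\operatorname{adj}Y/\kappa=qq^T$, where $q_e^2=r_e$ and $Yq=0$. Therefore $w_e=-(Mq)_e/q_e$.

Conversely, for this $w$ the matrix $(\operatorname{diag}q)Y(\operatorname{diag}q)$ is a Laplacian with weights $-M_{ef}q_eq_f$. By the matrix-tree theorem its cofactors equal the sum, over the spanning trees on $m$ points, of the products of these weights. This polynomial in $q$ is nonzero, because a star contributes a monomial that no other tree contributes.

Call $q$ *regular* if it has no zero component and the polynomial is nonzero at every sign change of $q$. For regular $q$ there are exactly $2^{m-1}$ solutions of (5.4) at $\mu=0$. They are nonsingular. Indeed, the explicit solution shows that the range of the derivative of $(w,\kappa)\mapsto(r,\mu)$ contains all directions with $d\mu=0$, while $\partial\mu/\partial w_e=r_e\ne0$. All of this also holds for $m=1$. The continuations of these solutions to small $\mu$ form $\Sigma$, and $Yq=0$ gives the stated null vector.

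Label $\Sigma$ by sign vectors relative to $q$, modulo an overall sign. The regular vectors form a connected set, and continuation within this set preserves labels. It is therefore sufficient to realize, at any convenient regular $q$, each transposition of two labels that differ in one sign. These transpositions generate the symmetric group on $\Sigma$.

Fix $e$. Let $M'$, $w'$, $r'$ be obtained by deleting the index $e$, and let $b$ be column $e$ of $M$ with that index deleted. Substitute

$$r_e=\eta^2,\qquad\mu=\eta\theta,\qquad w_e=\omega/\eta,\qquad\kappa=w_e\kappa'.$$

The Schur complement of $w_e$ in $Y$ is $Y'=M'+\operatorname{diag}w'-(\eta/\omega)bb^T$. For $\eta\omega\ne0$, (5.4) is equivalent to

$$\operatorname{diag}(\operatorname{adj}Y')=\kappa'r',\qquad\det Y'=\kappa'\eta\theta,\qquad\omega^2-\theta\omega=b^T(\operatorname{adj}Y')b/\kappa'. \tag{5.5}$$

The last equation comes from $(\operatorname{adj}Y)_{ee}=\det Y'+(\eta/\omega)b^T(\operatorname{adj}Y')b$.

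At $\eta=0$ the first two equations do not involve $\omega$ or $\theta$. They are (5.4) for $M'$ at $\mu=0$, and for generic $r'$ they have one nonsingular solution for each pair $\pm q'$. The last equation becomes

$$\omega^2-\theta\omega=(b^Tq')^2. \tag{5.6}$$

Since $b$ has no zero component, the $2^{m-2}$ right-hand sides are nonzero and distinct for generic $r'$. Choose one pair $\pm q'$. Let $\theta$ describe a loop from $0$ that goes once around one branch point $2\sqrt{-1}\,b^Tq'$ and around no other branch point of these quadratics. The two roots of the chosen quadratic are exchanged, and all other roots return to themselves.

The roots are simple and nonzero along the loop, so the same permutation occurs in (5.5) for a small fixed $\eta\ne0$. At $\theta=0$ the solutions being followed are the $2^{m-1}$ solutions of (5.4) with $\mu=0$. The two that are exchanged have the same $\pm q'$, and so differ only in the sign of $q_e$. □

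## 6. The tridiagonal case.

Now let $\mathcal P$ be the path $1,2,\dots,n$, and write $d_n$ and $\Gamma_n$ for its degree and group. In this case all the solutions of (5.2) can be identified by their limits as $\mu\to0$.

Put $H=\mu B^{-1}$ and $\xi_i=H_{ii}$. For an edge $e=\{i,j\}$ define

$$h_e=\tfrac12(\xi_i+\xi_j-r_e),\qquad\Delta_e=\xi_i\xi_j-h_e^2,$$

so that (5.2) reads $H_{ij}=h_e$. If all $\xi_i$ and $\Delta_e$ are nonzero, then the elements $\xi_i,h_e$ have a unique symmetric completion with a tridiagonal inverse, and the off-diagonal elements of that inverse are $-h_e/\Delta_e$. This is the rational identity expressed by [6, (6.1)–(6.3)]. Consequently the solutions of (5.2) for generic parameters satisfy

$$w_e\Delta_e=\mu h_e,\qquad\gamma_i\xi_i+\sum_{e\ni i}w_e(\xi_i-h_e)=\mu, \tag{6.1}$$

where the second equation is $(BH)_{ii}=\mu$.

Conversely, a solution of (6.1) with all $\xi_i,\Delta_e\ne0$ and $\mu\ne0$ solves (5.2). To see this, let $H$ be the completion. The first equations show that $B-\mu H^{-1}$ is diagonal, and the second then show that it is zero.

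Define a *configuration* to be a partition of the path into intervals, of which the first and last have at least two vertices, together with a choice of the square roots $q_e=\pm\sqrt{r_e}$ on the edges inside each interval. Choices that differ by an overall sign on an interval are identified. Edges inside intervals are called *tight* and the others *slack*. The Fibonacci numbers are indexed by $F_1=F_2=1$.

LEMMA 6.1. *For generic $r,\gamma$, the solutions of* (5.2) *are analytic at $\mu=0$ and correspond one-to-one to the configurations. The limit of $\xi_i$ is zero exactly when $\{i\}$ is an interval. The set $\Sigma$ corresponds to the configurations without slack edges. Moreover $d_n=F_{2n-3}$ for $n\geq2$.*

*Proof.* Treat $r$ and $\gamma$ as indeterminates. All $d_n$ solutions lie in the algebraically closed field of Puiseux series in $\mu$ over the algebraic closure of $\mathbb C(r,\gamma)$. The derivations $\partial_e=\partial/\partial r_e$ and $\partial_i=\partial/\partial\gamma_i$ act on coefficients and commute with $\partial_\mu$.

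We first show that $w$ and $\xi$ contain no negative powers of $\mu$. Let $D=\det B$. By (5.1) and (5.2),

$$\mu\frac{\partial_\mu D}{D}=r^T\partial_\mu w,\qquad\mu\frac{\partial_eD}{D}=r^T\partial_ew,\qquad\mu\frac{\partial_iD}{D}=r^T\partial_iw+\xi_i.$$

Comparison of mixed derivatives gives

$$\partial_\mu w_e=-\partial_eD/D,\qquad\partial_\mu\xi_i=\partial_iD/D.$$

The right-hand sides have nonnegative order in $\mu$, because differentiating coefficients cannot lower the order of a series. This proves the assertion. Constant terms are denoted by bars, and they satisfy (6.1) at $\mu=0$.

Next we show that the constant terms come from a configuration. Call $e$ tight if $\bar\Delta_e=0$ and slack otherwise, so that $\bar w_e=0$ on slack edges. The tight edges divide the path into intervals. On an interval $I$, square roots $p_i$ of $\bar\xi_i$ can be chosen successively so that $\bar h_e=p_ip_j$ on each edge. Then

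$$(p_i-p_j)^2=r_e,\qquad p_i\Big(\gamma_ip_i+\sum_{e=\{i,j\}\subset I}\bar w_e(p_i-p_j)\Big)=0. \tag{6.2}$$

The $r_e$ are independent, so the $p_i$ on $I$ are distinct.

If $I=\{v\}$, then $\bar\xi_v=0$. Such a vertex cannot be an end of the path. For if $e=\{v,j\}$ were its only edge, then $(BH)_{vj}=0$ would give $B_{vv}h_e=w_e\xi_j$. Hence $\gamma_v\bar h_e=0$ and $\bar\Delta_e=0$, although $e$ is slack.

Now let $|I|\ge2$, and suppose that $p_v=0$ for some $v\in I$. Let $e=\{v,j\}$ and $f=\{v,l\}$ be the edges of the path at $v$, with the terms for a missing edge omitted. Eliminating $H_{jl}$ from $(BH)_{vj}=(BH)_{vl}=0$ gives

$$w_e^2\xi_j-w_f^2\xi_l=B_{vv}(w_eh_e-w_fh_f). \tag{6.3}$$

The constant term on the right is zero, since $\bar w=0$ on a slack edge and $\bar h=0$ on a tight edge at $v$. Let $J$ and $J'$ be the parts of $I$ on the two sides of $v$, one of which may be empty. Summing the brackets in (6.2) over $J$ gives $\bar w_e^2\bar\xi_j=(\sum_J\gamma_ip_i)^2$, and similarly for $J'$. So (6.3) implies

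$$\sum_{i\in J}\gamma_ip_i=\pm\sum_{i\in J'}\gamma_ip_i.$$

Here each $p_i=p_i-p_v$ is nonzero and algebraic over $\mathbb C(r)$. This contradicts the independence of the $\gamma_i$.

Therefore no $p_i$ vanishes on $I$, and all the brackets in (6.2) are zero. Summing them over $I$, and over initial segments of $I$, gives

$$p_i=\sum_{j\in I}\frac{\gamma_j(p_i-p_j)}{\gamma(I)},\qquad\bar w_{\{i,i+1\}}(p_{i+1}-p_i)=\sum_{\substack{l,j\in I\\l\le i<j}}\frac{\gamma_l\gamma_j(p_l-p_j)}{\gamma(I)}. \tag{6.4}$$

Thus $(\bar w,\bar\xi)$ is determined by the configuration with $q_{\{i,i+1\}}=p_{i+1}-p_i$.

Conversely, any configuration defines a solution of (6.1) at $\mu=0$ through (6.4), with $\bar w_e=0$ on slack edges and $\bar\xi_v=0$ on singletons. The quantities in (6.4) are nonzero by the independence of the $\gamma_i$. Also $\bar\Delta_e\ne0$ on a slack edge, because $\bar\xi$ does not involve that $r_e$. Distinct configurations give distinct points.

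We check that each such point is a nonsingular solution. Use $p_i=\sqrt{\xi_i}$ as local coordinates outside the singletons. On a tight edge

$$\Delta_e=-\tfrac14\big((p_i-p_j)^2-r_e\big)\big((p_i+p_j)^2-r_e\big),$$

and the last factor is nonzero at the point. After removing nonzero factors and substituting, the equations at $\mu=0$ become $w_e=0$ on slack edges, $\xi_v=0$ on singletons, $p_{i+1}-p_i=q_e$ on tight edges, and the vanishing of the brackets in (6.2) on the other intervals.

In the linearized equations $dp$ is constant on each such interval. Summing the brackets gives $\gamma(I)\,dp=0$, so $dp=0$. Then $dw=0$ follows edge by edge. The Jacobian is therefore nonsingular, and the point extends to exactly one solution of (6.1), which is analytic in $\mu$.

This extension has $\Delta_e\ne0$ on tight edges too, because $w_e\Delta_e=\mu h_e$ and $\bar h_e\ne0$. At a singleton $v$, both edges have $\bar\Delta_e=-\bar h_e^2$, and hence $w_eh_e=-\mu+O(\mu^2)$. Then (6.1) gives $B_{vv}\xi_v=-\mu+O(\mu^2)$, so $\xi_v\ne0$. The extension therefore solves (5.2), and the correspondence is established. The limits in Lemma 5.1 satisfy (6.4) on the whole path, which identifies $\Sigma$.

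It remains to count configurations. An interval with $j\ge2$ vertices has $2^{j-2}$ sign classes, with generating function $\phi=z^2/(1-2z)$. Interior intervals may also be singletons. Hence

$$\sum_{n\ge2}d_nz^n=\phi+\frac{\phi^2}{1-z-\phi}=\frac{z^2(1-z)}{1-3z+z^2}.$$

So $d_2=1$, $d_3=2$ and $d_n=3d_{n-1}-d_{n-2}$, which gives $d_n=F_{2n-3}$. □

A large degree does not by itself exclude a long chain of small equations. To exclude this, two results are used about a primitive permutation group of degree $d$ that does not contain $\operatorname{Alt}(d)$. By Jordan's theorem [17, Theorem 13.9], it contains no cycle of prime length at most $d-3$. By Maróti's theorem [11, Corollary 1.2], its order is less than $2^d$ if $d>24$.

THEOREM 6.1. *For the tridiagonal pattern with $n\ge4$, the group $\Gamma_n$ contains $\operatorname{Alt}(d_n)$, and $N(\mathcal P)=F_{2n-3}$.*

*Proof.* By Lemma 4.1 only the first assertion needs proof. The group $\Gamma_4$ is transitive of degree 5 and has $\operatorname{Sym}(4)$ as a section by Lemma 5.1, so its order is 120. The group $\Gamma_5$ is transitive of prime degree 13 and has $\operatorname{Sym}(8)$ as a section. It contains an element of order 7, which must be a 7-cycle, so Jordan's theorem applies.

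Let $n\ge6$, and assume the result for $n-1$. Write $d=d_n$ and $d'=d_{n-1}$, so that $d<3d'$. The main step is to show that $\Gamma_n$ is primitive.

Put $s=\gamma_1^2/(\mu B_{11})$ and $\rho=r_{\{1,2\}}\gamma_1^2/\mu^2$. Eliminating vertex 1 from $B$ leaves a matrix of the form (5.1) on the path $2,\dots,n$, with $\gamma_2$ replaced by $\gamma_1+\gamma_2-\mu s$. Thus (5.2) consists of the system for this shorter path and the equation $r_{\{1,2\}}=\mu/B_{11}+\gamma_1^2\xi_2/B_{11}^2$. The latter is

$$\xi_2s^2+s=\rho. \tag{6.5}$$

Apply Lemma 6.1 to the shorter path. On each of its $d'$ solutions, $\xi_2=\bar\xi_2+O(\mu)$ uniformly for bounded $s$. The limits $\bar\xi_2$ are nonzero because 2 is an end vertex. They are not all equal, since by (6.4) they involve $r_{\{3,4\}}$ exactly when that edge is tight.

For small nonzero $\mu$ and $\rho$, we therefore obtain a set $\mathcal O$ of $d'$ solutions with $s$ near $0$, and a disjoint set $\mathcal O'$ of $d'$ partners with $s$ near $-1/\bar\xi_2$. These sets have two properties.

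(A) *Each member of $\mathcal O$ is taken to its partner by an element of $\Gamma_n$ that fixes some other member of $\mathcal O$.* Such an element is obtained by taking $\rho$ around the relevant branch point $-1/(4\bar\xi_2)$ of (6.5). The members with a different value of $\bar\xi_2$ are fixed.

(B) *The stabilizer of the set $\mathcal O$ induces at least $\operatorname{Alt}(d')$ on it.* At $\rho=s=0$ the members of $\mathcal O$ are just the solutions for the shorter path, and they are nonsingular for the system augmented by (6.5). Any loop for the shorter path can thus be followed with $\rho$ small enough, and it permutes $\mathcal O$ in the same way.

Suppose that $\Gamma_n$ preserves a nontrivial partition into blocks of equal size. By (B), either $\mathcal O$ lies in one block or its members lie in distinct blocks. In the first case (A) shows that this block also contains $\mathcal O'$. Its size is then at least $2d'>d/2$, which is impossible. In the second case the block size is at most $d/d'<3$, so it is two.

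Blocks of size two are excluded as follows. A solution outside $\Sigma$ has a slack edge $e$. With $\mu$ small, a loop that changes only the sign of $\sqrt{r_e}$ fixes this solution and moves every member of $\Sigma$. So no block pairs a member of $\Sigma$ with a nonmember. Hence $\Sigma$ is a union of at least two blocks of size two, contrary to Lemma 5.1. Thus $\Gamma_n$ is primitive.

For $n=6$ we have $d=34$, and $|\Gamma_6|\ge16!>2^{34}$ by Lemma 5.1. For $n\ge7$ we have $d'\ge34$, and (B) gives $|\Gamma_n|\ge d'!/2>(d'/3)^{d'}>8^{d'}>2^d$. Maróti's theorem completes the induction. □

## 7. Classification of sparsity patterns.

Two further lemmas are required. The first supplies the smallest patterns that have no formula in radicals.

LEMMA 7.1. *If $\mathcal P$ is the path, the star or the cycle on four vertices, then $\operatorname{Alt}(5)$ is a section of $\Gamma(\mathcal P)$.*

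*Proof.* The path is covered by Theorem 6.1. Any two symmetric $3\times3$ matrices with nonzero off-diagonal elements are related by a complex diagonal congruence and a diagonal shift. Hence (5.3) has the same number of solutions for the star as for the path, namely five. The group of the star is transitive and has $\operatorname{Sym}(4)$ as a section, so it is $\operatorname{Sym}(5)$.

For the cycle $1,2,3,4$, use Lemma 4.2(a) with

$$A^{-1}=\operatorname{diag}(1,1,2,2),\qquad\delta=\mathbf 1,\qquad\gamma=(2c,0,2c,0)^T,\quad c>0.$$

By (1.3), the quantity $(\mathbf e_i-\mathbf e_j)^TB^{-1}(\mathbf e_i-\mathbf e_j)$ equals $2,3,4,3$ on the edges $12,23,34,41$. Let $y$ be its value for the pair $13$.

The matrix $W=B-\gamma\gamma^T/(4c)$ has zero row sums, with $W_{13}=-c$ and $W_{24}=0$. Deleting row and column 1 leaves a tridiagonal matrix whose middle row has sum $c$. Since $WB^{-1}v=v$ whenever $\mathbf 1^Tv=0$, the inverse of this tridiagonal matrix has elements $(\mathbf e_i-\mathbf e_1)^TB^{-1}(\mathbf e_j-\mathbf e_1)$. Its diagonal is $(2,y,3)$, and both elements next to the diagonal are $(y-1)/2$. Recovering the middle row sum from these elements by [6, (6.2)–(6.3)] gives

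$$c=R(y)=\frac{2y-10}{y^2-10y+1}+\frac{2y-14}{y^2-14y+1}-\frac1y=\sum_{j=1}^4\frac1{y-a_j}-\frac1y. \tag{7.1}$$

Here $0<a_1<\dots<a_4$ are the numbers $5\pm2\sqrt6$ and $7\pm4\sqrt3$, and $\sum1/a_j=24$.

The rational function $R$ has degree five, so (7.1) is an irreducible quintic over $\mathbb C(c)$. We have $R>-24$ for $y<0$ and for $y>a_4$, and $R<-24$ on $(0,a_1)$. On each of the three intervals $(a_j,a_{j+1})$, $R$ runs from $+\infty$ to $-\infty$ with negative derivative. So at $c=-24$ there are three simple real roots and one conjugate pair.

The Galois group over $\mathbb R(c)$ thus contains a transposition. Being transitive of prime degree, it is $\operatorname{Sym}(5)$. The group over $\mathbb C(c)$ has index at most two in it. □

Let $\alpha$ denote the largest number of pairwise nonadjacent vertices of $\mathcal P$.

LEMMA 7.2. *If $\mathcal P$ is connected and $\alpha\ge2$, then a tree with at least $(\alpha+1)/2$ edges can be obtained by contracting edges of a connected induced subgraph.*

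*Proof.* Let $I$ be a set of $\alpha$ pairwise nonadjacent vertices. Choose a connected vertex set $D$, minimal under inclusion, such that every vertex of $I$ is in $D$ or adjacent to it. Let $\ell=|I\setminus D|$. Contracting $D$ in the subgraph induced by $D\cup I$ gives a star with $\ell$ edges. If $|D|=1$, then $\ell=\alpha$ and the proof is complete.

Otherwise, let $u\in D$ be a vertex whose removal leaves $D$ connected. By minimality, some vertex of $I\setminus D$ has $u$ as its only neighbour in $D$. Add one such vertex to $D$ for every such $u$. In the resulting induced subgraph the added vertices are leaves, and every vertex of $D$ is a cut vertex. This subgraph therefore has at least $|D|+1$ biconnected components, counting bridges.

Choose a root. In each biconnected component, contract to a point all the vertices except the one nearest the root. These sets are connected and disjoint, and the result is a tree with one edge for each component. It has at least $|D|+1\ge\alpha-\ell+1$ edges. Finally, $\max(\ell,\alpha-\ell+1)\ge(\alpha+1)/2$. □

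The main result can now be assembled.

THEOREM 7.1. *Let $\mathcal P$ be a connected pattern with $n\ge2$, and let $\nu$ be the average number of nonzero positions in a row, including the diagonal. The update* (1.2) *exists exactly when* (2.1) *holds, and as a function on $\Omega$ it falls into one of three cases.*

(i) *If $\mathcal P$ is complete, the update is the rational function* (1.1).

(ii) *If $\mathcal P$ is a two-block pattern, the update has algebraic degree two. It is given by* (3.1) *whenever $\delta$ is nonzero on the overlap.*

(iii) *In every other case no formula in radicals gives the update on any nonempty open subset of $\Omega$, and*

$$N(\mathcal P)\ \ge\ \max\big(5,\,2^{(\alpha-1)/2}\big)\ \ge\ \max\big(5,\,2^{(n/\nu-1)/2}\big). \tag{7.2}$$

*For the tridiagonal pattern with $n\ge4$, $N(\mathcal P)=d(\mathcal P)=F_{2n-3}$.*

*Proof.* Case (i) is Fletcher's; see [6]. In case (ii), (3.1) shows that the degree is at most two. The pattern contains an induced path on three vertices, for which $d_3=2$. By Lemma 4.2 the update is therefore not rational.

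Suppose next that $\mathcal P$ has none of the graphs in Lemma 7.1 as an induced subgraph. We show that (i) or (ii) applies. First, a vertex $v$ of maximum degree is adjacent to all the others, an observation that goes back to Wolk [18]. If not, there is an induced path $v,u,z$. Since the degree of $u$ does not exceed that of $v$, some neighbour $y\ne u$ of $v$ is not adjacent to $u$. Then $y,v,u,z$ induce a path or a cycle, a contradiction.

Let $S$ be the set of vertices adjacent to all others. If $\mathcal P$ is not complete, the graph left by deleting $S$ is disconnected, since otherwise the same argument would produce a further member of $S$. It has no three pairwise nonadjacent vertices, since these would form a star with a vertex of $S$. It therefore consists of two complete components, and $\mathcal P$ is a two-block pattern.

Thus in case (iii) one of the graphs in Lemma 7.1 occurs, and Lemmas 4.1 and 4.2 give $N(\mathcal P)\ge5$. Take the tree of Lemma 7.2, with $m\ge(\alpha+1)/2$ edges. If $m\le3$, then $2^{m-1}<5$. If $m\ge4$, Lemmas 5.1 and 4.2 show that $\operatorname{Alt}(2^{m-1})$ is a section of $\Gamma(\mathcal P)$, so $N(\mathcal P)\ge2^{m-1}$. This proves the first inequality in (7.2). The second follows from Turán's bound $\alpha\ge n/\nu$. The last assertion is Theorem 6.1 together with Lemma 6.1. □

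## 8. Discussion.

Fletcher's expectation that his update has no finite formula is correct, in the sense of radicals, for all irreducible sparse patterns except the two-block ones. The obstruction is already severe for the tridiagonal matrices in his experiments. Exact computation requires an equation of degree 1597 when $n=10$, and of degree greater than $10^{40}$ when $n=100$. In particular, for large $n$ the tridiagonal update cannot be reduced to arithmetic and finitely many eigenvalue calculations of size polynomial in $n$. The lower bounds hold on every open subset of $\Omega$, so they also apply when $A\delta$ is already close to $\gamma$.

These statements concern exact computation. They give no lower bound on the cost of approximating the update, which is a convex problem, and they do not address convergence of the outer iteration. They do show that a sparse update in radicals, such as the rational update in [19], must differ from the solution of (1.2) for every pattern in case (iii).

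The following questions remain open.

- Is $\Gamma(\mathcal P)$ the full symmetric group for every connected pattern?
- What is $d(\mathcal P)$ for wider band matrices? The tridiagonal case shows that (7.2) is not sharp.
- Can (3.1), applied to adjacent blocks, supply a good starting point for the inner Newton iteration?

## REFERENCES

[1] M. Bakonyi and H. J. Woerdeman, *Maximum entropy elements in the intersection of an affine space and the cone of positive definite matrices*, SIAM J. Matrix Anal. Appl., 16 (1995), pp. 369–376.

[2] M. J. Bannister, W. E. Devanny, D. Eppstein, and M. T. Goodrich, *The Galois complexity of graph drawing*, arXiv:1408.1422, 2014.

[3] W. W. Barrett, M. E. Lundquist, C. R. Johnson, and H. J. Woerdeman, *Completing a block diagonal matrix with a partially prescribed inverse*, Linear Algebra Appl., 223/224 (1995), pp. 73–87.

[4] R. H. Byrd and J. Nocedal, *A tool for the analysis of quasi-Newton methods with application to unconstrained minimization*, SIAM J. Numer. Anal., 26 (1989), pp. 727–739.

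[5] T. Duff, *A Galois-theoretic complexity measure for solving systems of algebraic equations*, arXiv:2503.17884, 2025.

[6] R. Fletcher, *An optimal positive definite update for sparse Hessian matrices*, SIAM J. Optim., 5 (1995), pp. 192–218.

[7] R. Grone, C. R. Johnson, E. M. Sá, and H. Wolkowicz, *Positive definite completions of partial Hermitian matrices*, Linear Algebra Appl., 58 (1984), pp. 109–124.

[8] J. Harris, *Galois groups of enumerative problems*, Duke Math. J., 46 (1979), pp. 685–724.

[9] S. Hoşten, I. Shankar, and A. Torres, *The degree of the central curve in semidefinite, linear, and quadratic programming*, arXiv:2011.15115, 2020.

[10] T. Kanamori and A. Ohara, *A Bregman extension of quasi-Newton updates I: An information geometrical framework*, arXiv:1010.2847, 2010.

[11] A. Maróti, *On the orders of primitive groups*, J. Algebra, 258 (2002), pp. 631–640.

[12] J. Nie, K. Ranestad, and B. Sturmfels, *The algebraic degree of semidefinite programming*, Math. Programming, 122 (2010), pp. 379–405.

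[13] J.-P. Serre, *Local Fields*, Springer-Verlag, New York, 1979.

[14] D. C. Sorensen, *Collinear scaling and sequential estimation in sparse optimization algorithms*, Math. Programming Study, 18 (1982), pp. 135–159.

[15] B. Sturmfels and C. Uhler, *Multivariate Gaussians, semidefinite matrix completion, and convex algebraic geometry*, Ann. Inst. Statist. Math., 62 (2010), pp. 603–638.

[16] Ph. L. Toint, *A note on sparsity exploiting quasi-Newton methods*, Math. Programming, 21 (1981), pp. 172–181.

[17] H. Wielandt, *Finite Permutation Groups*, Academic Press, New York, 1964.

[18] E. S. Wolk, *A note on "The comparability graph of a tree"*, Proc. Amer. Math. Soc., 16 (1965), pp. 17–20.

[19] N. Yamashita, *Sparse quasi-Newton updates with positive definite matrix completion*, Math. Programming, 115 (2008), pp. 1–30.
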